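# Limits of Translation Invariance after Max-pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ki and Hur combined the scattering network with continuous max-pooling of factor $S$, and showed that a translation of the input is damped by $S^{-m}$ at depth $m$. Their translation moves the pooling cells together with the input.

In this paper we keep the cells fixed and ask how much invariance any later layers can recover. We treat Morlet wavelets and exponentially decaying real wavelets, bounded inputs on $\mathbb R^d$, and shifts with no coordinate a multiple of the cell size. For a finite Morlet bank, or one real wavelet, we characterize the pooled maps near a constant background that a shift can make identical. It follows that a function of the second-layer wavelet coefficients, with gain one and worst-case shift sensitivity $\varepsilon$ in the supremum norm, has response $O(\sqrt\varepsilon)$. The exponent is sharp when the wavelets detect edges along every coordinate direction. For the scattering-maxp network with finitely many wavelets, we deduce that the worst-case squared translation error at every depth $m\ge2$ is a fixed fraction of the maximal energy of the layer, both taken over inputs on a cube of side $O(S^m)$. Thus no factor tending to zero can replace $S^{-m}$.

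## 1 Introduction

Pooling is commonly expected to make a convolutional network more translation invariant as it gets deeper. In Mallat's scattering network [1] there is no pooling between layers, and invariance comes from widening the low-pass kernel (see also [2]). Wiatowski and Bölcskei [3] obtained invariance from depth, for pooling operators that commute with translations. Ki and Hur [4] obtained it for max-pooling, in their **scattering-maxp network**, by translating the pooling cells along with the input.

An implemented network does not know the shift, so its cells stay fixed. It is then covariant under multiples of the total stride [5], and upper bounds on the shift sensitivity of one max-pooling layer are proved in [6, 7]. Failures of invariance are documented experimentally in [8, 9]. The papers [10, 11] explain such failures through aliasing, for sub-sampled layers read by a global average. These results leave open whether many further layers, or better designed ones, can remove the error. We know of no lower bound that holds for arbitrary later layers, or uniformly in the depth.

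We prove such bounds for Morlet wavelets and exponentially decaying real wavelets. The dimension, the cell size and the scales are arbitrary. The shift has no coordinate that is a multiple of the cell size.

- Theorem 1 describes exactly which first-layer outputs, near a constant background, can become identical after a shift. On these outputs, near invariance under one shift forces near invariance under *all local permutations* of the cells, chosen independently in each channel.
- Theorem 2 concerns any function of the second-layer wavelet coefficients with gain one. If its shift sensitivity is $\varepsilon$, its response is $O(\sqrt\varepsilon)$. This is optimal under a mild condition on the wavelets.
- Theorem 3 shows that the decaying factor in the estimate of [4] disappears completely on a fixed grid, for every finite set of wavelet indices and every depth $m\geq 2$.

In Theorems 1 and 2 the first layer is a finite Morlet bank or a single real wavelet. All three are worst-case statements about bounded inputs on $\mathbb R^d$, and their constants depend on the wavelets and the shift.

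We use the following notation. An **input** is a bounded measurable $f:\mathbb R^d\to\mathbb R$, with $\|f\|_\infty:=\sup|f|$ and $L_cf:=f(\cdot-c)$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $B(x,R)$ for the closed Euclidean ball. The Fourier transform is $\hat f(\omega):=\int f(x)e^{-i\langle x,\omega\rangle}dx$. A kernel $\theta$ is **localized** if it is nonzero in $L^1$ and $|\theta(x)|\le Ce^{-a|x|}$ for some $a,C>0$. Constants never depend on the input, the depth or the read-out defined below.

## 2 Scattering-maxp Network and Its Read-outs

### 2.1 Scattering-maxp Network on a Fixed Grid

As in [1, 4], let $\psi_{j,r}(x):=2^{dj}\psi(2^jr^{-1}x)$ and $\phi_{2^J}(x):=2^{-dJ}\phi(2^{-J}x)$. Let $\Lambda$ be the set of indices $\lambda=(j,r)$, where $j>-J$ is an integer and $r$ runs through a fixed set of orthogonal matrices.

Throughout the paper, $\phi$ and $\psi$ are localized and $\int\psi=0$. We also assume that $\psi$ is either real-valued or a **Morlet wavelet**, that is,
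$$\hat\psi(\omega)=\alpha\, e^{-q(\omega)}\big(e^{\langle\eta,\omega\rangle}-1\big)\tag{1}$$
with $\alpha>0$, $\eta\neq0$ and $q$ a positive definite quadratic form. This is the usual modulated Gaussian, corrected to have mean zero. Each $\psi_\lambda$ then has the form (1), with parameters $q_\lambda$ and $\eta_\lambda$.

The pooling cells are $Q_k:=k+[0,1)^d$, $k\in\mathbb Z^d$. Another cell size amounts to a dilation of $\psi$ and $\phi$, which preserves our assumptions. Fix a pooling factor $S>1$.

**Definition 1.** For a bounded sequence $u$ on $\mathbb Z^d$, let $\mathrm Eu(x):=\sum_ku(k)\chi_{Q_k}(Sx)$. For $\lambda\in\Lambda$ and a path $p=(\lambda_1,\dots,\lambda_m)$, put
$$\tilde U[\lambda]f:=\mathrm E\Big(\sup_{Q_k}|\psi_\lambda*f|\Big)_{k},\qquad \tilde U[p]:=\tilde U[\lambda_m]\cdots\tilde U[\lambda_1],\qquad \tilde S_J[p]f:=\phi_{2^J}*\tilde U[p]f.$$

This is the network of [4] with sub-plates of a fixed size. We continue the sub-plates over $\mathbb R^d$, since convolution enlarges supports. In [4] the factor $S$ is tied to the input in order to bound the energy of each layer. We allow every $S>1$, including the value $2$ used in the experiments there, and keep the energy in our estimates.

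We call $c\in\mathbb R^d$ **off-grid** if none of its coordinates is an integer. One off-grid shift $c$ is fixed from now on.

### 2.2 Read-outs and Dilation Distance

**Definition 2.** A nonempty finite set $\Gamma\subset\Lambda$ is **basic** in either of the following cases:

(a) $\psi$ is real and $\Gamma$ has one element;

(b) $\psi$ is a Morlet wavelet, and no two elements of $\Gamma$ satisfy both $q_\lambda=q_\mu$ and $\eta_\lambda=\pm\eta_\mu$.

Two wavelets excluded by (b) are equal or complex conjugate, so (b) only removes duplicate channels.

An **array** is a bounded real function on $\Gamma\times\mathbb Z^d$. The first layer produces the array
$$Af(\lambda,k):=\sup_{Q_k}|\psi_\lambda*f|.$$

**Definition 3.** A **read-out** is any map $F$ from arrays to a normed space. Its **shift sensitivity** is
$$\varepsilon(F):=\sup_{f\ne0}\frac{\|F(Af)-F(AL_cf)\|}{\|f\|_\infty}.$$

A read-out may mix the channels, and it need not be local or continuous.

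We compare arrays through the dilations of mathematical morphology [12], given by $u^{[n]}(\lambda,k):=\max_{|k'-k|_\infty\le n}u(\lambda,k')$.

**Definition 4.** The **dilation distance** $\rho(u,v)$ is the least integer $n\ge0$ with $u\le v^{[n]}$ and $v\le u^{[n]}$. It is $\infty$ if there is no such $n$.

If $v$ is obtained by permuting each channel of $u$, with no entry moving farther than $n$, then $\rho(u,v)\le n$. Also, a checkerboard of zeros and ones is at distance $1$ from the constant array $1$.

## 3 Translation Invariance of Read-outs

### 3.1 Aliasing in the First Layer

We first show that, above a suitable background, the maxima of the wavelet coefficients can be prescribed independently on arbitrarily small tiles. The proof uses two standard tools: the Gramian of a shift-invariant system [13] and the contraction argument for local surjectivity [14].

**Lemma 1.** *Let $\Gamma$ be basic and $\tau>0$. There are a lattice $\mathcal L$, a closed fundamental parallelepiped $V$ of $\mathcal L$ with diameter less than $\tau$, and constants $b_\lambda,C_1>0$ with the following property. For every $t:\Gamma\times\mathcal L\to[0,1]$ there is an input $f$ with $\|f\|_\infty\le C_1$ and*
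$$\max_{y+V}|\psi_\lambda*f|=b_\lambda+t(\lambda,y),\qquad\forall\lambda\in\Gamma,\ y\in\mathcal L.$$

*Proof.* A basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ determines
$$\mathcal L^*:=\sum_l\mathbb Z\xi_l,\qquad \mathcal L:=\{y:\langle\xi_l,y\rangle\in2\pi\mathbb Z\ \ \forall l\},\qquad V:=\{x:|\langle\xi_l,x\rangle|\le\pi\ \ \forall l\}.$$
Put $\xi_0:=2\xi_1$. Consider a combination, with positive coefficients, of all the functions $e^{\pm i\langle\xi_l,x\rangle}$, $0\le l\le d$. Its modulus is largest exactly where all these exponentials agree. Since $\xi_0=2\xi_1$, their common value must be $1$. So the maximum is attained exactly on $\mathcal L$.

*Step 1: the background.* We choose a basis with $\operatorname{diam}V<\tau$ and an $\mathcal L$-periodic input $f_0$ with two properties.

- (P) Each $|\psi_\lambda*f_0|$ attains its maximum $\beta_\lambda>0$ exactly on $\mathcal L$.
- (I) Put $z_\lambda:=(\psi_\lambda*f_0)(0)/\beta_\lambda$ and $\theta_\lambda:=\operatorname{Re}(\bar z_\lambda\psi_\lambda)$. For every $\omega\in\mathbb R^d$, the sequences $(\hat\theta_\lambda(\omega+\xi))_{\xi\in\mathcal L^*}$, $\lambda\in\Gamma$, are linearly independent.

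Suppose first that $\psi$ is real and $\Gamma=\{\lambda\}$. The function $\hat\psi_\lambda$ is real-analytic and not identically zero. At each point of its zero set $Z$, some derivative (of order $\geq0$) of its real or imaginary part vanishes with nonzero gradient. Hence $Z$ is covered by countably many smooth hypersurfaces.

It follows that the bases $(\omega_1-\omega_0,\dots,\omega_d-\omega_0)$ with $\omega_0,\dots,\omega_d\in Z$ lie in countably many smooth images of manifolds of dimension $(d+1)(d-1)<d^2$. They form a null set. The bases with $\operatorname{diam}V<\tau$ form a nonempty open set, so we can pick one outside this null set and with $\xi_0,\dots,\xi_d\notin Z$. Let
$$f_0(x):=\sum_{l=0}^d\operatorname{Re}\big(e^{i\langle\xi_l,x\rangle}/\hat\psi_\lambda(\xi_l)\big).$$
Then $\psi_\lambda*f_0(x)=\sum_l\cos\langle\xi_l,x\rangle$, which gives (P) and $\theta_\lambda=\psi_\lambda$. The points $\omega,\omega+\xi_1,\dots,\omega+\xi_d$ never all lie in $Z$, which gives (I).

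Now suppose that $\psi$ is a Morlet wavelet. Choose $\xi_1$, outside finitely many proper algebraic sets, so that

- $\langle\eta_\lambda,\xi_1\rangle\ne0$ for all $\lambda\in\Gamma$;
- $q_\lambda(\xi_1)\ne q_\mu(\xi_1)$ whenever $q_\lambda\ne q_\mu$;
- $|\langle\eta_\lambda,\xi_1\rangle|\ne|\langle\eta_\mu,\xi_1\rangle|$ whenever $\eta_\lambda\ne\pm\eta_\mu$.

Complete the basis with vectors so close to $\xi_1$ that, for each $\lambda$, the sign of $\langle\eta_\lambda,\xi_l\rangle$ does not depend on $l$. Multiply the basis by a large number to get $\operatorname{diam}V<\tau$. With $f_0(x):=\sum_{l=0}^d\sin\langle\xi_l,x\rangle$ we have
$$\psi_\lambda*f_0(x)=\frac1{2i}\sum_{l=0}^d\Big(\hat\psi_\lambda(\xi_l)e^{i\langle\xi_l,x\rangle}-\hat\psi_\lambda(-\xi_l)e^{-i\langle\xi_l,x\rangle}\Big).$$
By (1), the numbers $\hat\psi_\lambda(\xi_l)$ and $-\hat\psi_\lambda(-\xi_l)$ all have the sign of $\langle\eta_\lambda,\xi_1\rangle$. So (P) holds with $z_\lambda=\pm i$. Thus $\theta_\lambda=\pm\operatorname{Im}\psi_\lambda$ and
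$$|\hat\theta_\lambda(\omega)|=\alpha\, e^{-q_\lambda(\omega)}\,|\sinh\langle\eta_\lambda,\omega\rangle|.$$
For $\lambda\neq\mu$, the ratio $|\hat\theta_\lambda/\hat\theta_\mu|(\omega+n\xi_1)$ tends to $0$ or $\infty$ as $n\to\infty$. The Gaussian factors ensure this if $q_\lambda\ne q_\mu$, and the hyperbolic sines do otherwise. Every nontrivial linear combination therefore has one dominant term, and (I) follows.

*Step 2: linear interpolation.* Let $\zeta\in C_c^\infty(\mathbb R^d)$ be nonnegative, and positive on a large ball. The matrix
$$N_{\lambda\nu}(\omega):=\sum_{\xi\in\mathcal L^*}\big(\zeta\,\hat\theta_\lambda\,\overline{\hat\theta_\nu}\big)(\omega+\xi)$$
is smooth and $\mathcal L^*$-periodic. By (I) and the compactness of $\mathbb R^d/\mathcal L^*$, it is invertible everywhere once the ball is large enough. Define Schwartz functions $h_\mu$ by
$$\hat h_\mu:=\operatorname{vol}(V)\,\zeta\sum_\nu\overline{\hat\theta_\nu}\,(N^{-1})_{\nu\mu}.$$
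The $\mathcal L^*$-periodization of $\hat\theta_\lambda\hat h_\mu$ is $\operatorname{vol}(V)\delta_{\lambda\mu}$. Fourier inversion gives $\theta_\lambda*h_\mu(y)=\delta_{\lambda\mu}\delta_{y0}$ for $y\in\mathcal L$. Since $\theta_\lambda$ is real, we may replace $h_\mu$ by its real part. For bounded $s:\Gamma\times\mathcal L\to\mathbb R$, the input $\mathcal Is:=\sum_{\mu,y}s(\mu,y)h_\mu(\cdot-y)$ then satisfies
$$\|\mathcal Is\|_\infty\le C\|s\|_\infty,\qquad\theta_\lambda*\mathcal Is(y)=s(\lambda,y).\tag2$$

*Step 3: the maxima.* Put $g_{\lambda,s}:=\bar z_\lambda\psi_\lambda*(f_0+\mathcal Is)$ and $\Phi(s)(\lambda,y):=\max_{y+V}|g_{\lambda,s}|-\beta_\lambda$. Let $\|s\|_\infty,\|s'\|_\infty\le2\delta$, $y\in\mathcal L$ and $|x-y|\le\sigma$, where $\delta$ and $\sigma$ are small. With $\Delta:=g_{\lambda,s}-g_{\lambda,s'}$, we have
$$|g_{\lambda,s}(x)|-|g_{\lambda,s'}(x)|=\int_0^1\operatorname{Re}\big(\overline{w_\vartheta}\,\Delta(x)\big)\,d\vartheta,$$
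where $w_\vartheta$ is the unit complex number in the direction of $g_{\lambda,s'}(x)+\vartheta\Delta(x)$. As $\sigma,\delta\to0$, we have $w_\vartheta\to1$ uniformly. By (2),
$$\operatorname{Re}\Delta(y)=(s-s')(\lambda,y),\qquad\|\Delta\|_\infty\le C\|s-s'\|_\infty,$$
$$|\Delta(x)-\Delta(y)|\le C\|\psi_\lambda-L_{x-y}\psi_\lambda\|_1\|s-s'\|_\infty.$$
So for all sufficiently small $\sigma$ and $\delta$,
$$\Big||g_{\lambda,s}(x)|-|g_{\lambda,s'}(x)|-(s-s')(\lambda,y)\Big|\le\tfrac12\|s-s'\|_\infty.$$

Fix such a $\sigma$ with $B(0,\sigma)\subset V$. By (P) we can decrease $\delta$ so that each maximum over $y+V$ is attained in $B(y,\sigma)$. Taking maxima over this ball shows that $\Phi-\mathrm{Id}$ is $\frac12$-Lipschitz on $\{\|s\|_\infty\le2\delta\}$. Since $\Phi(0)=0$, the map $s\mapsto\delta t+s-\Phi(s)$ is a contraction of this set into itself. Its fixed point satisfies $\Phi(s)=\delta t$. Take $f:=(f_0+\mathcal Is)/\delta$ and $b_\lambda:=\beta_\lambda/\delta$. ∎

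**Theorem 1.** *Let $\Gamma$ be basic and $c$ off-grid. There are a constant $C_1$ and a positive array $b(\lambda,k)=b_\lambda$ such that, for arrays $u,v$ with values in $[0,1]$, the following are equivalent:*

*(a) $\rho(u,v)\le1$;*

*(b) there are inputs $f,g$ with $\|f\|_\infty,\|g\|_\infty\le C_1$ such that*
$$Af=b+u,\qquad Ag=b+v,\qquad AL_cf=AL_cg.$$

*Moreover, every read-out $F$ with $\varepsilon(F)<\infty$ satisfies*
$$\|F(b+u)-F(b+v)\|\le2C_1\,\varepsilon(F)\,\rho(u,v)\tag3$$
*for all arrays $u,v$ with values in $[0,1]$ and $\rho(u,v)<\infty$.*

*Proof.* Let $Q_{k,l}:=Q_k\cap(Q_l-c)$, and write $k\sim l$ when this box is nonempty. This means $l-k-\lfloor c\rfloor\in\{0,1\}^d$. Two indices $k,k'$ are related to a common $l$ exactly when $|k-k'|_\infty\le1$.

Since $c$ is off-grid, all sides of these boxes have length at least $2\tau$ for some $\tau>0$. Apply Lemma 1 with this $\tau$. Each box contains a tile $y+V$, namely one through its center. Given numbers $s(\lambda,k,l)\in[0,1]$, let $t$ equal $s(\lambda,k,l)$ on the tile chosen in $Q_{k,l}$, and $0$ on the remaining tiles. The resulting input has $\sup_{Q_{k,l}}|\psi_\lambda*f|=b_\lambda+s(\lambda,k,l)$. Omitting the channel index, we get
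$$Af(k)=b+\max_{l:\,k\sim l}s(k,l),\qquad AL_cf(l)=b+\max_{k:\,k\sim l}s(k,l).\tag4$$

Assume (a), and put
$$w(l):=\min\Big(\max_{k\sim l}u(k),\ \max_{k\sim l}v(k)\Big),\qquad s(k,l):=\min\big(u(k),w(l)\big).$$
The second maximum in (4) equals $w(l)$. For each $k$ there is $k'$ with $|k-k'|_\infty\le1$ and $v(k')\ge u(k)$. An index $l$ related to both has $w(l)\ge u(k)$, so the first maximum equals $u(k)$. Hence $Af=b+u$ and $AL_cf=b+w$. Exchanging $u$ and $v$ leaves $w$ unchanged and produces $g$. This proves (b).

Assume (b). The cell $Q_k$ is covered by the cells $Q_l-c$ with $k\sim l$, and each of these is covered by the cells $Q_{k'}$ with $k'\sim l$. Therefore
$$Af(k)\le\max_{l:\,k\sim l}AL_cf(l)=\max_{l:\,k\sim l}AL_cg(l)\le(Ag)^{[1]}(k).$$
The same holds with $f$ and $g$ exchanged, which gives (a).

If $\rho(u,v)=1$, then (3) follows from (b) and the triangle inequality. If $\rho(u,v)=n>1$, let $u_i:=\min(u^{[i]},v^{[n-i]})$, so that $u_0=u$ and $u_n=v$. It suffices to show that $\rho(u_i,u_{i+1})\le1$ for $0\le i<n$.

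Given $k$, choose $k'$ with $|k'-k|_\infty\le n-i$ and $v(k')\ge u_i(k)$. Then choose $k''$ with $|k''-k|_\infty\le1$ and $|k''-k'|_\infty\le n-i-1$. Both $u^{[i+1]}(k'')$ and $v^{[n-i-1]}(k'')$ are at least $u_i(k)$. Thus $u_i\le u_{i+1}^{[1]}$, and the reverse inequality $u_{i+1}\le u_i^{[1]}$ is symmetric. ∎

For example, there are two inputs whose first layers are a checkerboard and a flat field, and whose first layers after the shift coincide in every channel. Any read-out that separates these two patterns is sensitive to the shift.

### 3.2 Square-root Law for Later Layers

The deeper layers of a scattering network receive an array only through its wavelet coefficients
$$Wu:=\big(\psi_\mu*\mathrm Eu(\lambda,\cdot)\big)_{\lambda\in\Gamma,\,\mu\in\Lambda},\qquad\|Wu\|:=\sup_{\lambda,\mu}\|\psi_\mu*\mathrm Eu(\lambda,\cdot)\|_\infty.$$

**Definition 5.** A read-out $F$ is **high-pass with gain** $M>0$ if $F(u)$ depends only on $Wu$ and $\|F(u)\|\le M\|Wu\|$ for all $u$.

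**Theorem 2.** *Let $\Gamma$ be basic and $c$ off-grid.*

*(a) There is a constant $C_2$ such that every high-pass read-out $F$ with gain $M$ satisfies*
$$\|F(Af)\|\le C_2\sqrt{M\,\varepsilon(F)}\;\|f\|_\infty\qquad\text{for all inputs }f\neq0.$$

*(b) Suppose that on each coordinate axis some $\hat\psi_\mu$, $\mu\in\Lambda$, does not vanish identically. Then there is a constant $C$ with the following property. For every $0<\varepsilon\le1$ there are a real-valued high-pass read-out $F$ with gain $1$ and an input $f\ne0$ such that*
$$\varepsilon(F)\le\varepsilon,\qquad F(Af)\ge C^{-1}\sqrt\varepsilon\,\|f\|_\infty.$$

*Proof.* (a) Replacing $F$ by $F/M$, we may assume $M=1$. For $s>0$, the read-out $F(s\,\cdot)/s$ has the same gain and sensitivity as $F$. So we may also assume $\|\psi\|_1\|f\|_\infty=1$. Then $u:=Af$ has values in $[0,1]$. If $\varepsilon(F)>1$, the bound $\|F(u)\|\le\|\psi\|_1$ suffices, so let $\varepsilon(F)\le1$.

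For an integer $n\ge1$, take the Lipschitz envelope (as in [15])
$$v(\lambda,k):=\sup_{k'}\big(u(\lambda,k')-|k-k'|_\infty/n\big).$$
Terms with $|k-k'|_\infty>n$ are negative. Hence $u\le v\le u^{[n]}$ and $\rho(u,v)\le n$.

Each channel of $v$ is $1/n$-Lipschitz for $|\cdot|_\infty$. Since $\int\psi_\mu=0$, in each channel we have
$$|\psi_\mu*\mathrm Ev(x)|=\Big|\int\psi_\mu(y)\big(\mathrm Ev(x-y)-\mathrm Ev(x)\big)dy\Big|\le\frac1n\int|\psi_\mu(y)|(1+S|y|)\,dy.$$
The last integral is bounded uniformly in $\mu$ because $j>-J$. So $\|F(v)\|\le C/n$.

Also $Wb=0$, so adding $b$ to an array does not change $F$. Now (3) gives
$$\|F(u)\|\le2C_1n\,\varepsilon(F)+C/n.$$
Take $n=\lceil\varepsilon(F)^{-1/2}\rceil$, or let $n\to\infty$ if $\varepsilon(F)=0$.

(b) Fix a coordinate $i$, with unit vector $e_i$. By assumption there are $r$ and $t\in\mathbb R$ such that $\gamma_i:=\int_{y_i<t}\psi_{0,r}(y)\,dy\ne0$. Let $x_0$ be the center of the common face of $Q_k/S$ and $Q_{k+e_i}/S$. For any bounded sequence $u$, dominated convergence gives
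$$\lim_{j\to\infty}\psi_{j,r}*\mathrm Eu(x_0+2^{-j}te_i)=\gamma_i\big(u(k+e_i)-u(k)\big).\tag5$$
With $\gamma:=\min_i|\gamma_i|$, every array therefore satisfies
$$\gamma\,|u(\lambda,k+e_i)-u(\lambda,k)|\le\|Wu\|.\tag6$$
In particular, $Wu$ determines each channel of $u$ up to an additive constant.

Fix $\lambda\in\Gamma$ and $n\ge1$, and define
$$H_z(u):=\sup_k\big(u(\lambda,k)-|k-z|_\infty/n\big),\qquad F(u):=\frac\gamma n\Big(H_0(u)-H_{ne_1}(u)-\frac12\Big)_+.$$
Additive constants do not affect $F$, and
$$H_0(u)-H_{ne_1}(u)\le\sup_k\big(u(\lambda,k)-u(\lambda,k+ne_1)\big).\tag7$$
By (6) and (7), $F$ is high-pass with gain $1$.

We have $|H_z(u)-H_z(v)|\le\rho(u,v)/n$ and $\rho(Af,AL_cf)\le\ell:=\lceil|c|_\infty\rceil$. Hence $|F(Af)-F(AL_cf)|\le2\gamma\ell/n^2$. By (7), both values are zero unless $\|\psi\|_1\|f\|_\infty>\frac12$. It follows that
$$\varepsilon(F)\le4\gamma\ell\|\psi\|_1/n^2.$$

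Finally, let $u$ be the indicator of the point $(\lambda,0)$. Theorem 1, with $v=u$, gives an input with $Af=b+u$ and $\|f\|_\infty\le C_1$. For this input $F(Af)=\gamma/(2n)$. Take the least $n$ with $4\gamma\ell\|\psi\|_1/n^2\le\varepsilon$. ∎

Note that an exactly invariant high-pass read-out vanishes on every input. If the cells move with the input, as in [4], the read-out $\|Wu\|$ is exactly invariant. So the obstruction comes from fixing the grid.

## 4 Translation Error of Scattering-maxp Network

The proof of Theorem 1 in [4] rests on the following estimate. Here $T_c$ translates the input by $c$ and the cells of the $i$-th pooling by $c/S^{i-1}$.

**Result 1** ([4]). *If $|\hat\phi(\omega)||\omega|$ is bounded, there is a constant $C$ such that, for every compactly supported input $f$ and every path $p$ of length $m$,*
$$\|\tilde S_J[p]f-\tilde S_J[p]T_cf\|_2^2\le\frac{C|c|^2}{S^{2m}}\,\|\tilde U[p]f\|_2^2.$$

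We show that this gain is lost for $L_c$. In this section $\Gamma\subset\Lambda$ is any nonempty finite set. Let $\mathbf U^mf:=(\tilde U[p]f)_{p\in\Gamma^m}$, regarded as a function with values in a Euclidean space, and let $\mathbf U^0f:=f$. Put
$$K_m:=\sup_{\|f\|_\infty\le1}\ \sup_x|\mathbf U^mf(x)|,\qquad\|w\|_*:=\sup_x\|w\|_{L^2(x+[0,1]^d)}.$$
Each $K_m$ is finite, $K_0=1$ and $K_1>0$. To apply Theorem 2 uniformly in the depth, we need to know that one more layer cannot reduce $K_m$ by an arbitrarily large factor.

**Lemma 2.** *There are $\kappa,a',C>0$ such that the following hold for all $m\ge1$.*

*(i) $K_m\ge\kappa K_{m-1}$.*

*(ii) If $\|f\|_\infty,\|g\|_\infty\le1$ and $f=g$ on $B(S^mx,S^mR)$, then $|\mathbf U^mf(x)-\mathbf U^mg(x)|\le Ce^{-a'R}K_m$.*

*(iii) There is an input $g$ with $\|g\|_\infty\le1$ and $\|\phi_{2^J}*\mathbf U^mg\|_*\ge\kappa K_m$.*

*Proof.* Take $\kappa\le K_1$, and assume (i) at depths $1,\dots,m$. We prove (ii) and (iii) at depth $m$, and (i) at depth $m+1$, provided $\kappa$ is below a threshold independent of $m$. The constants within this proof do not depend on $\kappa$.

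*Step 1: locality.* Since the wavelets are localized, Minkowski's inequality gives $a,C>0$ with
$$|\mathbf U^{i+1}f(x)-\mathbf U^{i+1}g(x)|\le C\int e^{-2a|Sx-y|}\,|\mathbf U^if(y)-\mathbf U^ig(y)|\,dy.\tag8$$
Let $f,g$ be as in (ii). Put $t:=R(S-1)^2/S$, $R_0:=0$ and $R_{i+1}:=SR_i+(i+1)t$. Then
$$R_m\le tS^m\sum_{i\ge1}iS^{-i}=S^mR.$$
Let $\delta_i$ be the supremum of $|\mathbf U^{m-i}f-\mathbf U^{m-i}g|$ on $B(S^ix,R_i)$, so that $\delta_m=0$. Splitting the integral in (8) at distance $(i+1)t$, we obtain
$$\delta_i\le C_3\delta_{i+1}+2C_3e^{-a(i+1)t}K_{m-i-1},\qquad0\le i<m.$$
Since $K_{m-i}\le\kappa^{-i}K_m$, it follows that $\delta_0\le2K_m\sum_{i=1}^ms^i$ with $s:=C_3e^{-at}/\kappa$.

If $s\le\frac12$, this is at most $4sK_m$. If $s>\frac12$, the same bound follows from $\delta_0\le2K_m$. With $a':=a(S-1)^2/S$ we get
$$|\mathbf U^mf(x)-\mathbf U^mg(x)|\le4C_3\kappa^{-1}e^{-a'R}K_m.\tag9$$
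This is (ii) once $\kappa$ is fixed.

*Step 2: nonnegative functions.* Let $\theta$ be localized. We claim that there is $n_1$ such that, for all large $R$,
$$\|\theta*w\|_*\ge R^{-n_1}\Big|\int w\Big|\tag{10}$$
whenever $w$ is bounded, has finitely many components, all nonnegative, and is supported in a ball $B(x_0,R)$.

First let $w$ be scalar. Since $\hat\theta$ is real-analytic and nonzero, there are a unit vector $e$ and an integer $n_0$ with $|\hat\theta(e/R)|\ge R^{-n_0}$ for large $R$. Positivity gives $|\hat w(e/R)|\ge\cos(1)\int w$. Hence $\|\theta*w\|_1\ge\frac12R^{-n_0}\int w$.

The part of this norm outside $B(x_0,2R)$ is at most $\int_{|y|>R}|\theta|\cdot\int w$, and the first factor is exponentially small. By the Cauchy–Schwarz inequality,
$$\|\theta*w\|_{L^2(B(x_0,2R))}\ge C^{-1}R^{-n_0-d/2}\int w.$$
Square this, sum over the components, and cover the ball by $O(R^d)$ unit cubes. We obtain (10), uniformly in the number of components.

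*Step 3: the induction.* Choose $\|f\|_\infty\le1$ and $x_0$ with $|\mathbf U^mf(x_0)|\ge K_m/2$. Put $R:=(2/a')\log(1/\kappa)$ and $g:=f\chi_{B(S^mx_0,S^mR)}$. The right side of (9) now equals $4C_3\kappa K_m$. Comparing $g$ with $f$ and with $0$, we find for small $\kappa$ that
$$|\mathbf U^mg(x_0)|\ge K_m/4,\qquad|\mathbf U^mg(x)|\le4C_3\kappa K_m\quad\text{if }|x-x_0|>2R.$$
The function $\mathbf U^mg$ is constant on a cube of side $1/S$ containing $x_0$. So $w:=\chi_{B(x_0,2R)}\mathbf U^mg$ has $|\int w|\ge S^{-d}K_m/4$.

Fix $\lambda\in\Gamma$ and apply (10) with $\theta=\phi_{2^J}$ and with $\theta=\psi_\lambda$. We get
$$\|\theta*\mathbf U^mg\|_*\ge\Big(\tfrac14S^{-d}(2R)^{-n_1}-4C_3\|\theta\|_1\kappa\Big)K_m\ge\kappa K_m.$$
The last inequality holds for small $\kappa$, independently of $m$, because $R$ is only logarithmic in $1/\kappa$. The first choice of $\theta$ gives (iii). The second gives (i) at depth $m+1$, since $|\psi_\lambda*\mathbf U^mg|\le K_{m+1}$ everywhere. ∎

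For a cube $D$, the maximal energy of the $m$-th layer is
$$\mathcal E_m(D):=\sup\Big\{\sum_{p\in\Gamma^m}\|\tilde U[p]g\|_2^2\ :\ \|g\|_\infty\le1,\ \operatorname{supp}g\subset D\Big\}.$$

**Theorem 3.** *Let $\Gamma\subset\Lambda$ be nonempty and finite, and let $c$ be off-grid. There are $\kappa_0,C_0>0$ with the following property. For every $m\ge2$ there are a cube $D$ of side at most $C_0S^m$ and an input $f$ with $\|f\|_\infty\le1$, such that $f$ and $L_cf$ are supported in $D$ and*
$$\sum_{p\in\Gamma^m}\|\tilde S_J[p]f-\tilde S_J[p]L_cf\|_2^2\ \ge\ \kappa_0\,\mathcal E_m(D)\ >\ 0.$$

*Proof.* On arrays with one channel, consider the read-out
$$F(u):=\phi_{2^J}*\mathbf U^{m-1}\mathrm Eu,$$
measured in the norm $\|\cdot\|_*$. We have $\mathbf U^{m-1}\mathrm Eu=(\mathbf U^{m-2}\tilde U[\mu]\mathrm Eu)_{\mu\in\Gamma}$ and $\|\tilde U[\mu]\mathrm Eu\|_\infty\le\|Wu\|$. So $F$ is high-pass with gain
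$$M=\|\phi\|_1\sqrt{\#\Gamma}\,K_{m-2}\le CK_m,$$
where we used Lemma 2(i).

By Lemma 2(iii), there are $\|g\|_\infty\le1$ and $\lambda\in\Gamma$ with $\|F(Ag)\|_*\ge\kappa K_m/\sqrt{\#\Gamma}$, where $A$ belongs to the basic set $\{\lambda\}$. Theorem 2(a) now gives $\varepsilon(F)\ge K_m/C$. This constant is independent of $m$, as there are finitely many choices of $\lambda$. By homogeneity there are an input $f_1$ with $\|f_1\|_\infty=1$ and a cube $I=x_0+[0,1]^d$ such that
$$\big\|\phi_{2^J}*(\mathbf U^mf_1-\mathbf U^mL_cf_1)\big\|_{L^2(I)}\ge3\kappa_1K_m,\tag{11}$$
with $\kappa_1>0$ independent of $m$.

We next truncate $f_1$. Let $R\ge|c|+\sqrt d$ and $f:=f_1\chi_{B(S^mx_0,3RS^m)}$. On $B(S^mx_0,2RS^m)$ we have $f=f_1$ and $L_cf=L_cf_1$. By Lemma 2(ii), $|\mathbf U^mf-\mathbf U^mf_1|\le Ce^{-a'R}K_m$ on $B(x_0,R)$. Elsewhere this difference is at most $2K_m$. So on $I$,
$$\big|\phi_{2^J}*(\mathbf U^mf-\mathbf U^mf_1)\big|\le\Big(C\|\phi\|_1e^{-a'R}+2\int_{|y|>R-\sqrt d}|\phi_{2^J}|\Big)K_m\le\kappa_1K_m$$
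for a large $R$ independent of $m$. The same bound holds for $L_cf$ and $L_cf_1$. Together with (11), this gives
$$\sum_{p\in\Gamma^m}\|\tilde S_J[p]f-\tilde S_J[p]L_cf\|_2^2\ge\kappa_1^2K_m^2>0.\tag{12}$$

Let $D$ be a cube made of cells, containing $B(S^mx_0,4RS^m)$, with side at most $(8R+2)S^m$. It contains the supports of $f$ and $L_cf$, so $\mathcal E_m(D)>0$ by (12). It lies in $B(S^mx_0,R'S^m)$ with $R':=\sqrt d(8R+2)$.

Suppose $\|g\|_\infty\le1$ and $\operatorname{supp}g\subset D$. Comparing $g$ with $0$ in Lemma 2(ii) gives
$$|\mathbf U^mg(x)|\le Ce^{-a'(|x-x_0|-R'-1)}K_m\qquad\text{for }|x-x_0|>R'+1.$$
Also $|\mathbf U^mg|\le K_m$ everywhere. Integrating, we get $\mathcal E_m(D)\le CK_m^2$, and the claim follows from (12). ∎

Note that the error in Theorem 3 never exceeds $4\|\phi\|_1^2\,\mathcal E_m(D)$, by Young's inequality. This trivial bound, which uses no relation between $f$ and $L_cf$, is therefore optimal up to a constant. The error may still tend to zero with the depth, but in the worst case it does so only as fast as the energy of the layer.

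The restriction to finite $\Gamma$ keeps the energy finite. Under the hypothesis of Theorem 2(b), formula (5) shows that $\sum_{\mu\in\Lambda}\|\tilde U[\mu]\tilde U[\lambda]f\|_2^2=\infty$ whenever $\tilde U[\lambda]f$ is not constant.

## 5 Conclusions

We studied continuous max-pooling on a fixed grid, for Morlet wavelets and localized real wavelets. Near a constant background, the aliasing of a basic first layer under an off-grid shift is described exactly by the dilation distance. This gives a square-root law for all high-pass read-outs. It also shows that, relative to the maximal energy of its layers, the scattering-maxp network gains at most a constant factor of worst-case invariance from depth.

The inputs in Theorem 3 depend on the depth. They may contain fine oscillations that the wavelets strongly attenuate, so our constants can be very small when the wavelets are much wider than a cell. This is compatible with the one-layer upper bounds of [6, 7]. We have not determined the size of these constants, and we make no claim about band-limited or pixel-sampled inputs.

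## References

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[2] W. Czaja, B. Kolstoe, and D. Koralov, "Translation-invariant behavior of general scattering transforms," arXiv:2410.21030, 2024.

[3] T. Wiatowski and H. Bölcskei, "A mathematical theory of deep convolutional neural networks for feature extraction," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] T. Ki and Y. Hur, "Deep scattering network with max-pooling," arXiv:2101.02321, 2021.

[5] T. Wiatowski, M. Tschannen, A. Stanić, P. Grohs, and H. Bölcskei, "Discrete deep feature extraction: A theory and new architectures," in *Proc. ICML*, 2016.

[6] H. Leterme, K. Polisano, V. Perrier, and K. Alahari, "On the shift invariance of max pooling feature maps in convolutional neural networks," arXiv:2209.11740, 2022.

[7] E. J. King, D. G. Mixon, M. Perlmutter, and L. Ver Hoef, "Transversal pooling neural networks," arXiv:2609.36237, 2026.

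[8] A. Azulay and Y. Weiss, "Why do deep convolutional networks generalize so poorly to small image transformations?," *J. Mach. Learn. Res.*, vol. 20, 2019.

[9] R. Zhang, "Making convolutional networks shift-invariant again," in *Proc. ICML*, 2019.

[10] G. Sundaramoorthi and T. E. Wang, "Translation insensitive CNNs," arXiv:1911.11238, 2019.

[11] A. Chaman and I. Dokmanić, "Truly shift-invariant convolutional neural networks," in *Proc. CVPR*, 2021.

[12] J. Serra, *Image Analysis and Mathematical Morphology*, Academic Press, 1982.

[13] A. Ron and Z. Shen, "Frames and stable bases for shift-invariant subspaces of $L_2(\mathbb R^d)$," *Canad. J. Math.*, vol. 47, 1995.

[14] L. M. Graves, "Some mapping theorems," *Duke Math. J.*, vol. 17, 1950.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
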